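# A Note on Soft-max Policy Gradients, Ties and Maximum Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines where independent soft-max policy gradient learners end up in a potential game with ties. Convergence results for potential games reach Nash equilibria, often assuming that these are isolated or that payoffs are generic [4, 7, 9, 16]. The results for arbitrary constant learning rates in [11, 13] concern one agent. We prove that, with any constant learning rates, play almost surely concentrates on a connected class of tied profiles that has no improving exit. It follows that the unmodified algorithm learns a *maximum* matching on every graph, where the reinforcement rule of [8] can fail. It also learns an *optimal* load balancing, where Nash equilibria can be worse by an unbounded factor. The error decays as a power of $\log t$, and in general no faster. We finish with two small changes to the algorithm that each destroy the result.

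---

**Potential games.** There are $n$ agents, and agent $i$ has a finite action set $\mathcal A_i$. [An agent with one action can be ignored, so we take $|\mathcal A_i|\ge2$.] When the profile $x$ is played, agent $i$ receives a bounded random reward $R_i$ with mean $\mu_i(x)$. Given the past, the joint law of the rewards depends only on $x$. Each agent sees only its own action and reward.

We assume there is an ordinal potential $\varphi$. That is,
$$\mu_i(a,x_{-i})-\mu_i(x)\quad\text{and}\quad\varphi(a,x_{-i})-\varphi(x)$$
always have the same sign in $\{-,0,+\}$. Common-payoff games and congestion games are examples.

**Soft-max policy gradient.** Every agent runs REINFORCE [15] with a constant learning rate $\alpha_i>0$ and a constant baseline $B_i$. In each round it independently draws $A_i$ from $p_i$ and updates its weights:
$$p_{ia}=\frac{e^{w_{ia}}}{\sum_b e^{w_{ib}}},\qquad w_{ia}\leftarrow w_{ia}+\alpha_i(R_i-B_i)(\mathbf 1\{A_i=a\}-p_{ia}).$$
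We write $p(x)=\prod_i p_{ix_i}$, and $p_t$ for this distribution in round $t$. Our one further assumption is
$$\mathbb P(R_i\ne B_i\mid A=x)>0\quad\text{for all } i \text{ and } x.\tag{1}$$
It holds for every baseline if all rewards are noisy, and for all but finitely many baselines otherwise.

**Plateaus and summits.** A change of action by one agent is *improving* if it raises that agent's mean reward, and *neutral* if it leaves the mean unchanged. A *Nash profile* has no improving move. A *plateau* is a class of profiles connected by neutral moves. A *summit* is a plateau that consists entirely of Nash profiles. [Summits are the sinks of the weak better-reply graph [12], and are closely related to strict equilibrium sets [1].]

Without ties, the summits are just the Nash profiles. With ties, a poor Nash profile may be many neutral moves away from any improvement, and the gradient along each of those moves is zero. The question is whether learning stops there.

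**Convergence theorem.**

**Theorem 1.** *Assume (1). The following hold for any learning rates.*

*(a) From any initial weights, almost surely there is a summit $S$ such that $p_t(S)\to1$, and $\limsup_t p_t(x)=1$ for every $x\in S$.*

*(b) Each summit occurs with positive probability from some open set of initial weights.*

*(c) Let $e_t$ be the probability that the profile played in round $t$ lies in no summit. Then $e_t=O((\log t)^{-c})$ for some $c>0$. If some Nash profile lies in no summit, then from an open set of initial weights $e_t\ge(\log t)^{-C}$ for some $C$ and all large $t$.*

Here is an informal guide to the proof. The inverse probability of a tied action behaves like the squared length of a planar Brownian motion. One such process is recurrent, so neutral moves keep being made. The sum of two is transient, so harmful combinations of neutral moves eventually stop. The proof takes five lemmas.

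**Notation.** Positive constants $c,C$ may change from line to line. They depend on the game, the learning rates, the baselines and any subscripts, but never on the current weights. Let $K=\max_i|\mathcal A_i|$ and $Y_i=\alpha_i(R_i-B_i)$. By (1) there is $\sigma>0$ such that every pair $i,x$ has a sign $s$ with
$$\mathbb P(sY_i\ge\sigma\mid A=x)\ge\sigma.\tag{2}$$
The update preserves $\sum_a w_{ia}$, which we normalize to zero. Thus $Z_i=\sum_a e^{w_{ia}}\ge1$.

For $j=(i,a)$, let $\xi_j$ be the increment of $w_j$ in one round. Expectations of increments are conditional on the past, and we call them drifts. Directly from the update,
$$\mathbb E\xi_j=\alpha_ip_j\sum_x p(x)\,[\mu_i(a,x_{-i})-\mu_i(x)],\tag{3}$$
$$|\xi_j|\le C,\quad \mathbb E|\xi_j|\le Cp_j(1-p_j),\quad \mathbb E\xi_j^2\ge cp_j(1-p_j),\quad \mathbb E|\xi_j\xi_k|\le Cp_jp_k\ \ (j\ne k).\tag{4}$$

An *option* at a profile $x$ is a pair $j=(i,a)$ with $a\ne x_i$. Options of the same agent are *siblings*. The *odds* of $j$ are $o_j=p_j/p_{ix_i}$. By the normalization,
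$$\log o_j=w_j+\sum_{k\text{ an option of } i}w_k.\tag{5}$$
Let $\Phi=\sum_j o_j$, summed over all options. The state is *$r$-deep at $x$* if $\Phi\le e^{-r}$.

**Staying on a summit.** Powers of the action probabilities are proposed as Lyapunov functions for policy gradients in [14]. We use negative powers of sums of inverse probabilities.

**Lemma 1.** *Let $x$ lie in a summit $S$, and suppose every option at $x$ has $w_j\le-r$, with $r$ large. With probability at least $1-Ce^{-cr}$, we have $1-p_t(S)\le Ce^{-r/4}$ for all $t$, and $p_t(S)\to1$.*

*Proof.* Put $\delta=1-p(S)$. All profiles in $S$ are Nash, so (3) gives $\mathbb E\xi_j\le C\delta p_j$ for every $j$.

We start with an inequality. Let $D=\sum_l V_l$ and $D'=\sum_l V_le^{\eta_l}$, where $V_l>0$ and $|\eta_l|\le C$, and put $\pi_l=V_l/D$. Then $g=\log(D'/D)$ satisfies
$$g\ge\sum_l\pi_l\eta_l+c\operatorname{Var}_\pi(\eta),\qquad |g|\le C\sum_l\pi_l|\eta_l|.$$
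Hence, for any two indices $j\ne k$ and any $\gamma\in(0,1]$,
$$(D'/D)^{-\gamma}-1\le-\gamma\sum_l\pi_l\eta_l-c\gamma\,\pi_j\pi_k(\eta_j-\eta_k)^2+C\gamma^2\sum_l\pi_l|\eta_l|.\tag{6}$$
The middle term on the right may be omitted. We apply (6) in two ways.

*Three actions of one agent.* Take $D=\sum_{a\in T}e^{-w_{ia}}$ with $|T|=3$. The product $q=\pi_ap_{ia}=1/(Z_iD)$ is the same for each $a\in T$. Let $j$ be the least likely action in $T$ and $k$ the middle one. Then $\pi_j\ge1/3$ and $p_k\le1/2$. The rounds in which $k$ is played give $\mathbb E(\xi_j-\xi_k)^2\ge cp_k$. So by (6) the drift of $D^{-\gamma}$ is at most
$$\gamma qD^{-\gamma}(-c+C\delta+C\gamma).$$
Also $1/D\ge q\ge p_j/3$. Let $G$ be the sum of $D^{-\gamma}$ over all agents and triples. Let $q_i$ be the third largest probability of agent $i$, or zero if it has two actions. For small $\gamma$ and $\delta$,
$$\text{drift of }G\le-c\gamma\sum_i q_i^{1+\gamma}.\tag{7}$$

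*A profile $y\notin S$.* Rank each agent's actions by probability, writing $p_{i(1)}\ge p_{i(2)}\ge\cdots$, and let $m_i$ be the sum of its two largest weights. Set
$$V_i=e^{m_i-2w_{iy_i}}=\frac{p_{i(1)}p_{i(2)}}{p_{iy_i}^2},\qquad D_y=\sum_iV_i,\qquad \mathcal E=\sum_iV_iq_i.$$
Here $\eta_i=\Delta m_i-2\xi_{iy_i}$, where $\Delta m_i$ is the increment of $m_i$.

We claim that $\mathbb E|\Delta m_i|\le Cq_i$. If $q_i/p_{i(2)}$ is below a small constant, the top two actions stay on top for one round, and $m_i$ is minus the sum of the other weights. Otherwise $\mathbb E\sum_a|\xi_{ia}|\le Cp_{i(2)}\le Cq_i$. The claim follows in both cases.

Note that $V_ip_{iy_i}\le1$ if $y_i$ has rank one or two, and $p_{iy_i}\le q_i$ otherwise. Thus $\sum_i\pi_i\mathbb E|\eta_i|\le C(1+\mathcal E)/D_y$. Now fix a small $\epsilon<1/K$, and assume that $\delta$ is small and $D_y$ is large.

Suppose first that $\mathcal E\ge\epsilon$, and let $i$ maximize $V_iq_i$. The drift of $D_y^{-\gamma}$ is at most a constant times
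$$(1+\mathcal E)D_y^{-1-\gamma}\le C_\epsilon\, q_iV_i^{-\gamma}\le C_\epsilon\, q_i^{1+\gamma}.$$

Suppose instead that $\mathcal E<\epsilon$. Then every $y_i$ has rank one or two, since a lower rank gives $V_iq_i\ge1/K$. Let $x^*$ be the profile of top-ranked actions. It has $p(x^*)\ge K^{-n}>\delta$, so $x^*\in S$ and $y\ne x^*$. If $y_l\ne x_l^*$ then $V_l\ge1$ and $V_lp_{ly_l}\ge1/K$. If $y_l=x_l^*$ then $V_l\le1$. So we can choose $i$ maximizing $V_i$ with $y_i\ne x^*_i$. It has $\pi_i\ge1/n$ and $p_{iy_i}\le n/D_y$. There are two cases.

- The profiles $y$ and $x^*$ differ only at $i$. This move leaves $S$, so it strictly lowers $\mu_i$. Then (3) gives $\pi_i\mathbb E\xi_{iy_i}\le-c/D_y$.
- They also differ at some $l\ne i$. When $A_l=y_l$ and $A_i=x_i^*$, we have $|\xi_{ly_l}|\ge|Y_l|/2$ and $|\xi_{iy_i}|\le C/D_y$. So $\mathbb E(\xi_{iy_i}-\xi_{ly_l})^2\ge cp_{ly_l}$, and therefore $\pi_i\pi_l\,\mathbb E(\eta_i-\eta_l)^2\ge(c-C\mathcal E)/D_y$.

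In either case, (6) bounds the drift of $D_y^{-\gamma}$ by $\gamma D_y^{-1-\gamma}[-c+C(\delta+\epsilon+\gamma)]$. Fixing $\gamma$ and $\epsilon$ small, we have shown, whatever the value of $\mathcal E$, that
$$\text{drift of }D_y^{-\gamma}\le-cD_y^{-1-\gamma}+C\sum_iq_i^{1+\gamma}.\tag{8}$$

Let $F=\sum_{y\notin S}D_y^{-\gamma}+WG$, with $W$ a large constant. Since $p(y)\le(n/D_y)^{1/2}$, we have $\delta\le CF^{1/(2\gamma)}$. So while $F$ is small, (7) and (8) apply, and $F$ has drift at most $-c\sum_yD_y^{-1-\gamma}$. Initially $F\le Ce^{-\gamma r}$. By the maximal inequality, $F$ stays below $e^{-\gamma r/2}$ forever with probability at least $1-Ce^{-\gamma r/2}$. On that event each $D_y^{-1-\gamma}$ is almost surely summable over time, so $\delta\to0$. ∎

**Weights move logarithmically.** The remaining lemmas show that a summit is reached.

**Lemma 2.** *For $T\ge2$, with probability at least $1-C/T$, no weight moves further than $C_0\log T$ from its initial value in $T$ rounds. This remains true if each round's law is multiplied by a density bounded by $2$.*

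*Proof.* Fix an agent, and let $m(t)$ be its largest weight. Call an action *asleep* when its weight is below $m(t)-2\log T$. Its probability is then at most $T^{-2}$. By (4), with probability at least $1-C/T$ each weight travels a total distance of at most one while asleep.

On this event let $m_-=\min_{t\le T}m(t)$, and let $\mathcal W$ be the set of actions that are ever awake. Their weights are at least $m_--2\log T-C$ throughout. The other weights move by at most one, so the sum of the weights in $\mathcal W$ varies by at most $K$. This sum is at most $|\mathcal W|m_-$ when $m(t)=m_-$. Hence each weight in $\mathcal W$ is always at most $m_-+K(2\log T+C)$. ∎

**Forcing a bounded number of moves.**

**Lemma 3.** *(i) From any state, with probability at least $c_r$, the state becomes $r$-deep at some profile within $C_r$ rounds.*

*(ii) Suppose $\Phi=\phi\le c_d$ at $x$. With probability at least $c_d$, within $1/\phi$ rounds one option has odds at least $e^d$ times those of every other, and no weight has moved by more than $C_d$.*

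*Proof.* (i) We show by induction on $m\le\sum_i(|\mathcal A_i|-1)$ that, for each $\epsilon<1/K$, we can make $m$ of the probabilities $p_{ia}$ at most $\epsilon$, in bounded time and with probability bounded below. The largest $m$ gives the claim.

For the step, let $N=\lceil2\log(1/\epsilon)/(\sigma\epsilon)\rceil+1$. First make $m$ probabilities so small that they stay below $\epsilon$ for $N$ rounds. If all others exceed $\epsilon$, some agent $i$ has two actions $a,b$ above $\epsilon$. Fix a profile $x$ of actions above $\epsilon$ with $x_i=a$, and take its sign $s$ from (2).

Until another probability falls to $\epsilon$, each round has probability at least $\epsilon^n\sigma$ of playing $x$ with $sY_i\ge\sigma$. Such a round moves $w_{ia}-w_{ib}$ by at least $\sigma\epsilon$ in direction $s$. But $|w_{ia}-w_{ib}|\le\log(1/\epsilon)$ until then, so at most $N$ such rounds are needed.

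(ii) For an option $j=(i,a)$, let $s_j$ be the sign in (2) for the profile $(a,x_{-i})$. A *push* of $j$ is a round in which this profile is played and $s_jY_i\ge\sigma$. It moves $w_j$ by between $\sigma/2$ and $C$ in direction $s_j$. Every other movement of an option's weight, in a push or in a play of $x$, is $O(\Phi)$.

Fix a list of $m$ pushes of options whose initial odds are at least $\theta\phi$. Take $m$ blocks of $\lfloor\epsilon/\phi\rfloor$ rounds. Ask each block to contain its push and otherwise only plays of $x$. If $\epsilon$ is small given $m$, the $O(\Phi)$ movements total at most one, and all odds stay within a factor $e^{Cm}$ of their initial values. For small $\phi$, each block then succeeds with probability at least $c_{m,\theta}$. It remains to choose a bounded list.

Let $k$ have the largest odds, and call $j$ *near* if $o_j\ge e^{-N_0}o_k$. If some near $j$ has $s_j=+1$, push it $N_3$ times. It gains at least $N_3\sigma/2-C$ in log-odds on every other option.

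Otherwise push each near sibling of $k$, other than $k$, $N_1$ times, and each near option of another agent $N_2$ times. By (5), up to bounded errors:

- no log-odds rise, and $\log o_k$ falls by at most $CN_1$;
- the near siblings lose at least $N_1\sigma/2$ relative to $k$;
- the other near options fall by at least $N_2\sigma/2$.

Choose $N_1$ large given $d$, then $N_0$ and $N_2$, and then $N_3$. ∎

**Steering through ties.** Moving a weight with no drift a distance $r$ takes about $r^2$ plays of its action. A bias of order $1/r$ on those plays therefore has bounded relative entropy. The next lemma combines this with the standard change-of-measure inequality.

**Lemma 4.** *Let $L\ge3K$, let $r$ be large given $L$, and put $h=r/(10K)$. Let the state be $r$-deep at $x$. Let $U$ be a set of improving or neutral options that contains all the improving ones. With probability at least $c_L$, one of the following occurs within $\lceil e^{2Lr}\rceil$ rounds, with $\Phi\le e^{-r/2}$ up to and including that time:*

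*(A) $\Phi\le e^{-Lr}$;*

*(B) $\Phi>e^{-Lr}$ and $\max_{j\in U}o_j\ge e^h\max_{j\notin U}o_j$. [An empty maximum is zero.]*

*If initially $\|w\|_\infty\le\ell:=(L/K-2)r$, we may also require that (A) occurs only when $U$ is empty, and that every option then has $w_j\le-r$.*

*Proof.* Let $T=\lceil e^{2Lr}\rceil$. Let $\tau$ be the first time that (A) or (B) holds, or $\Phi>e^{-r/2}$, or some weight has moved further than $C_0\log T$, or $t=T$.

Put $s_j=1$ for $j\in U$ and $s_j=-1$ for the other options. Let $\kappa=\Gamma/r$, where $\Gamma$ will depend only on $L$. Define $\tilde{\mathbb P}$ by multiplying the law of each round before $\tau$ by
$$1+\kappa\sum_js_j(\xi_j-\mathbb E\xi_j).$$
This lies in $[1/2,2]$ for large $r$. By (3), $s_j\mathbb E\xi_j\ge-C\Phi p_j$. So by (4), before $\tau$,
$$s_j\tilde{\mathbb E}\xi_j\ge s_j\mathbb E\xi_j+\kappa\operatorname{Var}\xi_j-C\kappa\Phi p_j\ge c\kappa p_j.\tag{9}$$
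No weight moves by more than $CLr$ up to $\tau$. Summing (9) therefore gives
$$\tilde{\mathbb E}\sum_{t<\tau}\Phi_t\le CLr/\kappa.\tag{10}$$
Each round has relative entropy at most $C\kappa^2\Phi$, so $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le CL\Gamma$. Any event with $\tilde{\mathbb P}$-probability at least $1/2$ thus has $\mathbb P$-probability at least $\frac14e^{-2CL\Gamma}$. We use the intersection of three events.

1. *The stop at $\tau$ is not caused by the time limit or the displacement limit.* This has probability $1-o(1)$ as $r\to\infty$. The displacement is covered by Lemma 2. The time is covered by (10), since $\Phi>e^{-Lr}$ before $\tau$.
2. *Each $w_j$ travels a total distance of at most one in the rounds $t<\tau$ with $o_j<e^{-h}\Phi$.* This has probability $1-o(1)$, by (4) and (10).
3. *No $s_jw_j$ falls by more than $h$ over any subinterval of $[0,\tau]$.* By (9), $\exp(-c\kappa s_jw_j)$ is a supermartingale up to $\tau$ for small $c$. Apply the maximal inequality from the first time that $s_j(w_j-w_j(0))$ reaches each of $0,h/2,h,\dots$. There are at most $CL$ such times, and a failure requires a fall of $h/2$ from one of them. So failure has probability at most $CLe^{-c\Gamma}$, and we choose $\Gamma$ to make this at most $1/4$.

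Assume all three. We must show that $\Phi_\tau\le e^{-r/2}$, which is clear if $\tau=0$. Otherwise let $t=\tau-1$, and let $j$ have the largest odds outside $U$ at time $t$. Since (B) fails, all odds at time $t$ are at most $e^ho_j$.

Let $k$ be an option of the same agent as $j$. If $k\notin U$, then $w_k$ has risen by at most $h$. If $k\in U$ and $o_k<e^{-h}\Phi$ at all times before $t$, it has risen by at most one. Otherwise let $t'$ be the first time with $o_k\ge e^{-h}\Phi$. Then
$$w_k(t)\le w_j(t)+h\le w_j(t')+2h\le w_k(t')+3h\le w_k(0)+3h+1.$$
By (5), $\log o_j$ has risen by at most $4Kh$. So $\Phi_\tau\le Ce^{(4K+1)h-r}\le e^{-r/2}$, and (A) or (B) holds at $\tau$.

For the last claim, suppose some option $k$ has $w_k\ge-\ell-h$ throughout $[0,\tau]$. A sibling $j$ has $w_j\ge w_k-h$ whenever $o_j\ge e^{-h}\Phi$. By event 2, it has $w_j\ge-\ell-2h-C\ge-\ell-r$ throughout. Then (5) gives $\log o_k\ge-K(\ell+r)>-Lr$, which rules out (A).

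So in case (A), every option's weight has at some time been below $-\ell-h$. By event 3, this is impossible for $k\in U$, and it gives $w_k(\tau)\le-\ell\le-r$ for $k\notin U$. ∎

**Crossing to the next profile.**

**Lemma 5.** *Suppose (B) holds with $\Phi\le e^{-r/2}$ and $r$ large given $L$. Let $U$ be either the set of improving options or a single neutral option. With probability at least $c_L$, within $e^{4Lr}$ rounds the state is $r/8$-deep at a profile obtained from $x$ by an option in $U$.*

*Proof.* In the neutral case put $d=h$. In the improving case let $d$ be a large constant, and first apply Lemma 3(ii). The dominant option it produces lies in $U$, because $h$ is much larger than $C_d$. In both cases we now have $k=(i,a)\in U$ with $o_k=e^{-\rho}$, all other odds are at most $e^{-\rho-d}$, and $r/3\le\rho\le Lr+r/4$. The constants below do not depend on $d$.

Put
$$z=\log o_k,\qquad u=z+\rho+d/2,\qquad v=p_{ia}p_{ix_i},\qquad \varepsilon=\sum_{\text{options }j\ne k}p_j.$$
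Let $\Sigma$ be the total distance travelled by the weights of the options $j\ne k$. Stop at the first time $\tau$ that $u\le0$, or $z\ge\rho/2$, or $\Sigma>1$.

Before $\tau$, the options of other agents have $p_j\le Ce^{-\rho-d}$. For a sibling $j$ of $k$, the normalization shows that $\log(p_j/\sqrt v)$ is a linear function of the weights counted in $\Sigma$. So $p_j\le Ce^{-d-\rho/2}\sqrt v$, and consequently $v\asymp e^{-|z|}$. Checking $z\le0$ and $0\le z\le\rho/2$ separately gives
$$\varepsilon\le Ce^{-d/2-u/6}\,v.\tag{11}$$
Let $g=\mu_i(a,x_{-i})-\mu_i(x)\ge0$. The increment of $z$ satisfies
$$\mathbb E\Delta z=2\alpha_i g v+O(\varepsilon),\qquad cv\le\mathbb E(\Delta z)^2\le Cv.$$
By (11), for large $d$ the drift of $u^2$ is at least $cv$. Hence $\mathbb E\sum_{t<\tau}v\le C\rho^2$. Since $v\ge ce^{-2\rho}$, we get $\mathbb P(\tau>e^{3\rho})=o(1)$.

Suppose $g>0$. For a small constant $\gamma\le1/6$, the drift of $e^{-\gamma u}$ is at most $-c\gamma ve^{-\gamma u}$. The drift of $\Sigma$ is at most $C\varepsilon$. By (11), $e^{-\gamma u}+\Sigma$ is a supermartingale when $d$ is large. So the probability that $u_\tau\le0$ or $\Sigma_\tau>1$ is at most $e^{-\gamma d/2}\le1/2$.

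Suppose $g=0$. Then $\mathbb E\sum_{t<\tau}\varepsilon\le C\rho^2e^{-h/2}=o(1)$. Thus $\mathbb P(\Sigma_\tau>1)=o(1)$ and $\mathbb Eu_\tau\ge h/2-o(1)$. As $u_\tau\le3\rho$, the upper exit has probability at least $h/(6\rho)-o(1)\ge c_L$.

At the upper exit, the odds at $(a,x_{-i})$ sum to at most $Ce^{-\rho/2}\le e^{-r/8}$. ∎

**Proof of Theorem 1.** We first prove the following claim, with constants independent of $M$.

*Let $M$ be large and $\|w\|_\infty\le M$. With probability at least $c$, within $e^{CM}$ rounds the state is $cM$-deep at each profile of some summit in turn, and then all options at the last of these profiles have $w_j\le-cM$.*

*Getting deep.* Let $n_*$ be the number of profiles. Take $L=3K$, and let $r_0$ be large enough for Lemmas 4 and 5. By Lemma 3(i), we become $8^{n_*}r_0$-deep in bounded time with probability at least $c$.

Now apply Lemmas 4 and 5 repeatedly, with $U$ the set of improving options. Each application succeeds with probability at least $c$. It either replaces $r$ by $2r$ at the same profile, or replaces $r$ by $r/8$ and raises $\varphi$. The latter happens fewer than $n_*$ times. So $\log_2M+O(1)$ successes reach depth $M$.

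This attempt succeeds with probability at least $M^{-C}$ from any state, and takes at most $e^{CM}$ rounds. Repeating it $\lceil M^{C}\rceil$ times, we become $M$-deep with probability at least $1/2$, still within $e^{O(M)}$ rounds.

*Walking to a summit.* We continue in stages, using Lemmas 4 and 5 with $r=M/8^m$ at stage $m=0,1,\dots$. The set $U$ is chosen as follows.

- At a profile that is not Nash, $U$ is the set of improving options.
- At a Nash profile outside the summits, $U$ is the first move of a shortest neutral path to a profile that is not Nash.
- On a summit, $U$ is the next move of a fixed neutral walk through all its profiles.
- When this walk ends, we apply Lemma 4 once more with $U$ empty.

Outside the summits, each stage raises $\varphi$ or shortens the path to an exit. So the number of stages is bounded. Inductively, stage $m$ starts within $e^{C_mM}$ rounds. By Lemma 2 it then has $\|w\|_\infty\le C'_mM$, except with probability $o(1)$ as $M\to\infty$. We can therefore choose $L=L_m$, independent of $M$, so that the last part of Lemma 4 applies. Each stage then has its intended outcome with probability at least $c_m$. This proves the claim.

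(a) The claim and Lemma 1 show that, from every state, the event that $p_t(S)\to1$ for some summit $S$ has probability at least $c$. By Lévy's zero–one law it has probability one. Since $M$ can be taken arbitrarily large, the same argument shows that for each $m$, almost surely, some summit has all its profiles visited at depth $m$ after round $m$. For large $m$ that summit must be $S$.

(b) This follows from Lemma 1.

(c) Take times $t_m$ with $\log t_{m+1}\sim C_1\log t_m$. By Lemma 2, for large $m$ we have $\|w(t_m)\|_\infty\le M_m:=2C_0\log t_m$, except with probability $C/t_m$. If $C_1$ is large, the claim started at $t_m$ with $M=M_m$ finishes by $t_{m+1}$.

There are at least $c\log\log t$ indices with $\log t_m\ge\sqrt{\log t}$ and $t_{m+1}\le t$. The probability that all these attempts fail is $O((\log t)^{-c})$. After the first success, Lemma 1 bounds the expected error in round $t$ by $Ce^{-c\sqrt{\log t}}$. This gives the upper bound.

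For the lower bound, start $r_0$-deep at a Nash profile $x$ outside the summits. Apply Lemma 4 with $U$ empty, $L=3K$ and $r=r_0,2r_0,4r_0,\dots$, until $r\ge C\log t$. By Lemma 2, the state then stays $r_0$-deep for another $t$ rounds with probability at least $1/2$. So $\Phi\le e^{-r_0/2}$ on all of $[0,t]$ with probability at least $c^{\log_2\log t+C}$. On this event $p_t(x)\ge1/2$. ∎

---

**Maximum matchings.** In the network formation game of Kious and Tarrès [8], the agents are the vertices of a finite graph with no isolated vertex. Each vertex chooses a neighbour. In the unweighted game, it is paid $1$ if the choice is mutual and $0$ otherwise. The mutual pairs form a matching. Every maximal matching comes from a Nash profile, so an equilibrium can have only half the largest number of pairs.

**Theorem 2.** *Take any graph, any learning rates, any initial weights, and baselines in $(0,1)$. Almost surely, the probability under $p_t$ that the mutual pairs form a maximum matching tends to one.*

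*Proof.* The number of pairs is a potential, and (1) holds. By Theorem 1 it is enough to show that summits contain only maximum matchings.

By Berge's theorem [2], a matching that is not maximum has an augmenting path $v_0,\dots,v_{2k+1}$. Its ends are unmatched, and its edges lie alternately outside and inside the matching. Suppose a summit contains a profile with such a path, and choose the profile and path with $k$ smallest.

Let $v_0$ choose $v_1$. This cannot lower its reward, so we remain on the summit, with the same matching. Now let $v_1$ choose $v_0$. If $k=0$ this is improving, a contradiction. Otherwise it is neutral, and it leaves the shorter augmenting path $v_2,\dots,v_{2k+1}$, again a contradiction. ∎

For comparison, under reinforcement proportional to past rewards, every spanning forest of nontrivial stars is the limit with positive probability [8, Theorem 2.11]. On a path of six vertices, that rule can settle on two stars and lose a pair forever.

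**Load balancing.** Now the agents are unit jobs, and each chooses from its own subset of $m$ machines. A job's mean reward is a strictly decreasing function of the load on its machine, and this function is the same for all its machines. The maximum load of a Nash profile can exceed the optimum by a factor of order $\log m/\log\log m$ [5].

**Theorem 3.** *Assume (1). Almost surely, the probability under $p_t$ that the assignment minimizes the maximum load tends to one.*

*Proof.* Write $\ell(k)$ for the load of machine $k$. Then $-\sum_k\ell(k)^2$ is an ordinal potential. Draw an arc $k\to k'$ if a job on $k$ may use $k'$. As in [6], call a path $k_0\to\dots\to k_s$ *cost-reducing* if $\ell(k_s)\le\ell(k_0)-2$.

Suppose a summit contains a profile with such a path, and choose the profile and path with $s$ smallest. If $s=1$ there is an improving move. Otherwise minimality gives $\ell(k_1)=\ell(k_0)-1$. Moving the job from $k_0$ to $k_1$ is then neutral, and it makes $k_1\to\dots\to k_s$ cost-reducing. Both cases are contradictions.

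So take a profile in a summit, and a machine with the largest load $\ell^*$. All machines reachable from it have load at least $\ell^*-1$, and their jobs can use no other machines. Their average load exceeds $\ell^*-1$. Every assignment therefore has maximum load at least $\ell^*$. ∎

---

**Two changes that lose optimality.** A constant baseline has no effect on the expected gradient, but it can decide the limit. So can an arbitrarily small preference for the current action.

**Theorem 4.** *(a) Consider network formation on the path with eight vertices, with all $B_i=0$. From some initial weights, with positive probability no round ever has more than three pairs.*

*(b) In any game, replace $R_i$ by $R_i+\beta p_{iA_i}$, where $\beta>0$. Then every Nash profile is the limit with positive probability from an open set of initial weights.*

*Proof.* (a) Number the vertices $1,\dots,8$. Modify the game so that the edges $34$ and $56$ pay nothing. It suffices to show that these edges are then mutually chosen only finitely often, almost surely. From some state they then have positive probability of never being chosen, and on that event the two games agree. In this part, constants may depend on the sample path.

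Weights now move only when their owner is paid. Vertex $3$ is paid only with $2$, and each payment raises $p_{32}/p_{34}$ by at least $2\alpha_3p_{32}\ge c$. [This is a discrete form of the $\dot x=-\alpha x^2$ estimate in [14].] So $p_{34}=O(1/(1+N_t))$, where $N_t$ counts these payments. The pair $45$ is paid with probability bounded below, so likewise $p_{43}=O(1/t)$.

Let $z=\log(p_{21}/p_{23})$ and $H_t=\sum_{s<t}p_{23}(s)$. Since $z_t\le z_0+2\alpha_2H_t$, we must have $H_t\to\infty$. The conditional Borel–Cantelli lemma then gives $N_t\ge cH_t$ eventually.

The drift of $z$ is $2\alpha_2p_{21}p_{23}p_{34}$, which sums to $O(\log H_t)$. Its conditional variances sum to $O(H_t)$. By the martingale strong law, $z_t=O(H_t^{3/5})$. Hence $H_t\ge ct\exp(-CH_t^{3/5})$, and so $H_t\ge c(\log t)^{5/3}$. Thus $\sum_tp_{34}p_{43}<\infty$. The edge $56$ is symmetric.

(b) Let $x$ be a Nash profile. When $\Phi$ is small, each option now has drift at most $-c\beta p_j$. Let $F=\sum_je^{\gamma w_j}$, summed over the options, and recall that $p_j\le e^{w_j}$. For small $\gamma$, and while $F$ is small, its drift is at most $-c_\beta\sum_jp_j^{1+\gamma}$. Start with $F$ small enough. With probability at least $1/2$ it stays small forever, and then every $p_j\to0$. ∎

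---

**Discussion on Equilibrium Selection.** For one agent, Mei et al. [11] prove convergence at every constant learning rate when there are no ties, and they leave ties open. Robertson et al. [13] remove that assumption for one agent. With a single agent the only summit is the set of optimal arms, so ties cannot change the limiting reward. With several agents they can, and Theorem 1 says how.

For potential games, exact soft-max gradient play reaches a Nash equilibrium when stationary points are isolated [16]. Exponential weights reach equilibria in generic games [7, 9], and recent work bounds Nash regret under online feedback [4]. These guarantees do not separate a good equilibrium from a poor one, so they do not give Theorems 2 and 3. The closest observation I know is that noise drives continuous-time regularized learning towards pure profiles [3]. Rules designed for selection, such as log-linear learning, favour the maximizers of an exact potential as their noise vanishes [10]. The selection here needs no exploration schedule and no tuning.

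The guarantee has limits. It is asymptotic, its constants depend on the game, and Theorem 1(c) shows that the slow rate is real. Summits also need not be globally optimal in other games, for instance in network formation with unequal edge rewards. It remains open whether a small negative $\beta$ in Theorem 4(b) keeps the conclusion of Theorem 1 while making the error decay polynomially in $t$.
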